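# Sparse Signal Recovery by Adaptive Re-Acquisition of Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $m_1$ linear and $m_2$ magnitude-only measurements of a complex $k$-sparse signal have been taken, where $k\ge2$ and $m_1+m_2\ge 2k$. We ask how many magnitude-only measurements must be repeated with their phase, if they may be selected after looking at the data. Put $\sigma=2m_1+m_2-2k$. For generic measurement matrices and $\sigma\ge1$, two noiseless re-acquisitions determine every signal, whereas a selection fixed in advance needs at least $k-m_1$. With noise, the answer is governed by the largest integer $q_0$ such that $q_0(q_0+\sigma)<m_2$. Under the same assumptions, $q_0+1$ re-acquisitions determine each signal to within a signal-dependent multiple of a small noise level. On a nonempty open set of matrices, $q_0$ are necessary. For generic matrices, $\lceil\sqrt2\,(q_0+1)\rceil$ re-acquisitions give a multiple that does not depend on the signal.

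**Index Terms**

sparse phase retrieval; compressed sensing; mixed measurements; adaptive sampling; stability

## I. Introduction

Write $\Sigma_k$ for the set of vectors in $\mathbb C^n$ with at most $k$ non-zero entries.

Every $x\in\Sigma_k$ is determined by $2k$ suitable linear measurements, and fewer do not suffice when $n\ge2k$ [1]. If only magnitudes are recorded, $4k-2$ generic measurements determine $x$ up to a global phase [2], [3]. Akçakaya and Tarokh [4] connected these settings through the model

$$r=Bx,\qquad y=|Cx|, \tag{1}$$

with $B\in\mathbb C^{m_1\times n}$ and $C\in\mathbb C^{m_2\times n}$. For generic matrices and $m_1\geq 1$, their sufficient condition for uniqueness is

$$2m_1+m_2\ge4k-1. \tag{2}$$

When $m_1<k$, a global phase ambiguity necessarily remains, because $B$ annihilates some non-zero $k$-sparse vectors.

The motivation in [4] comes from magnetic resonance imaging. Translation of the object corrupts the phases of some samples, and the usual remedy is to acquire those samples again. In condition (2), each such re-acquisition adds one to the left-hand side. Starting from $2k+1$ magnitudes, it therefore calls for $2k-2$ re-acquisitions. This count ignores the fact that the magnitudes are already known when the samples to be repeated are selected.

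In this note, we ask how many re-acquisitions are needed when the selection may depend on the data. For $2k+1$ generic magnitudes, two suffice for exact recovery of every $k$-sparse signal. The number needed to guarantee, for generic matrices, an error of the order of the noise at each signal is $\sqrt{2k}+O(1)$. We determine the latter number to within one for every pair $(m_1,m_2)\neq(0,2k)$ with $m_1+m_2\ge2k$.

We are not aware of earlier work on this question. For almost every signal in $\mathbb C^k$, $2k$ magnitudes are sufficient [5] and necessary [6] up to a global phase. Our difficulty lies in the exceptional signals that those results leave out. Adaptivity is known to give large savings when arbitrary continuous measurements may be designed along the way [7], but here only existing rows can be repeated.

Our dimension counts follow the method of [4], [5]. The obstruction in our lower bounds extends the two-vector obstruction to phase retrieval in [8]. A related quadratic count, and a recursion like the one used for Theorem 3(b), appear in real matrix completion [9]. Section II contains the statements, and Section III the proofs.

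## II. Main Results

Throughout, $2\le k\le n$, $m_2\ge1$ and $m=m_1+m_2\ge2k$. Let $A$ be $B$ stacked on $C$, and let $c_i$ be the $i$th row of $C$. Define

$$\sigma=2m_1+m_2-2k,\qquad q_0=\max\{q\in\mathbb Z_{\ge0}:\ q(q+\sigma)<m_2\}. \tag{3}$$

Then $\sigma\ge m_1$, and $\sigma=0$ only for $(m_1,m_2)=(0,2k)$. A property holds for *generic* $A$ if it holds outside a closed semialgebraic set of lower dimension, and hence on an open set of full measure.

At a known noise level $\delta\ge0$, the initial data are any $r,y$ with

$$\|r-Bx\|_\infty\le\delta,\qquad \big\|\,y-|Cx|\,\big\|_\infty\le\delta. \tag{4}$$

A *rule with $q$ re-acquisitions* selects at most $q$ rows of $C$ one after another, using $A$, $\delta$ and the data seen so far. For each selected row it receives a number $w_i$ with

$$|w_i-c_ix|\le\delta. \tag{5}$$

A vector $z\in\Sigma_k$ is *feasible* if it satisfies (4) and (5) in place of $x$. Let $e(x,\delta)$ be the supremum of $\|z-x\|$ over all admissible data for $x$ and all $z$ that are feasible at the end. The rule is

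- *exact* if $e(x,0)=0$ for every $x\in\Sigma_k$;
- *stable* if every $x\in\Sigma_k$ has a constant $K_x$ with $e(x,\delta)\le K_x\delta$ for all sufficiently small $\delta\ge0$;
- *uniformly stable* if a single constant works for all $x\in\Sigma_k$ and all $\delta\ge0$.

A selection fixed in advance can be exact only if $m_1+q\ge k$. Otherwise some non-zero $x\in\Sigma_k$ is annihilated by all the linear rows, and $x$ and $-x$ give the same data.

**Theorem 1.** *Let $\sigma\ge1$. For generic $A$, there is an exact rule with two re-acquisitions. It uses only one when $\sigma\ge2$ and $Bx\ne0$.*

**Theorem 2.** *Let $\sigma\ge1$. For generic $A$, there is a stable rule with $q_0+1$ re-acquisitions.*

If $\sigma=0$, one arbitrary re-acquisition produces a system with $\sigma=1$ and no larger $q_0$. Both theorems then hold with one additional re-acquisition.

**Theorem 3.** *For an integer $\kappa\ge1$, consider the following property of $A$. There are $x\in\Sigma_k$ and $\gamma>0$ such that every rule with fewer than $\kappa$ re-acquisitions has*

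$$e(x,\delta)\ge\gamma\sqrt\delta\quad\text{for all }\delta>0,$$

*and, if $\kappa\ge2$, no rule with one re-acquisition is exact.*

*(a) If $\kappa\le q_0$, the property holds on a nonempty open set of matrices. For i.i.d. complex Gaussian entries and fixed $k,m_1,m_2$, it holds with probability tending to one as $n\to\infty$.*

*(b) If $2^\kappa(\kappa+\sigma)\le m_2$, it holds for every matrix.*

As guarantees for generic matrices, Theorem 1 is therefore optimal when $q_0\ge2$, and Theorem 2 is optimal to within one. The straight line (2) is replaced by the hyperbola $q(q+\sigma)=m_2$. Part (b) shows that, for bounded $\sigma$ and growing $k$, no design achieves stability with a bounded number of re-acquisitions.

**Theorem 4.** *For generic $A$, there is a uniformly stable rule with $q$ re-acquisitions whenever*

$$q\sigma+\frac{q(q+1)}2\ge2k-1. \tag{6}$$

*In particular, $q=\lceil\sqrt2\,(q_0+1)\rceil$ suffices.*

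For example, take $k=5000$, $m_1=0$ and $m_2=10001$. A fixed selection needs at least $5000$ re-acquisitions, and (2) asks for $9998$. With adaptive selection, the generic requirement is $2$ for exact recovery, $99$ or $100$ for stability, and between $99$ and $140$ for uniform stability.

These results concern identifiability. We do not claim that the rules are computationally efficient, and we do not estimate the stability constants, which depend on $A$. We leave open the exact count for uniform stability, and whether specially designed matrices can approach the logarithmic bound in Theorem 3(b).

## III. Proofs of the Main Results

### A. Notation and a Dimension Count

We write $[l]=\{1,\dots,l\}$, $\iota=\sqrt{-1}$, and $\circ$ for the entrywise product. Dimensions and codimensions are real. Linear independence is over $\mathbb C$ unless stated otherwise.

Except in Section III-D, we assume that all minors of $A$ are non-zero. Since $m\ge2k$, there is $\mu>0$ with

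$$\|Au\|_\infty\ge\mu\|u\|\qquad(u\in\Sigma_{2k}). \tag{7}$$

Every feasible $z$ therefore satisfies

$$\mu\|z\|\le\|Ax\|_\infty+2\delta, \tag{8}$$

so feasible sets are compact. They always contain $x$.

Re-acquiring a row amounts to moving it from $C$ to $B$. This preserves $m$ and increases $\sigma$ by one. Genericity is imposed on all of the finitely many systems obtained in this way.

**Lemma 1.** *Let $Z$ range over a semialgebraic set of dimension at most $D$. For $i\in[m]$, let $W_i(Z)\subset\mathbb C^n$ be a semialgebraic family of sets, each of codimension at least $d_i$. If $\sum_i d_i>D$, then for generic $A$ there is no $Z$ such that the $i$th row of $A$ lies in $W_i(Z)$ for all $i$.*

*Proof.* The pairs $(Z,A)$ in question form a semialgebraic set of dimension at most $D+2mn-\sum_i d_i<2mn$. Projection and closure do not increase dimension [10]. ∎

In each application, $Z$ includes linearly independent vectors $z_1,\dots,z_\rho\in\Sigma_k$. The map from a row $a$ to $p=(az_1,\dots,az_\rho)$ is then onto $\mathbb C^\rho$, so codimensions can be computed in terms of $p$. When the conditions are invariant under a common complex scaling, these vectors account for at most $2k\rho-2$ parameters. Finitely many discrete choices, such as which equation a row satisfies, are handled by taking a union of exceptional sets.

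### B. Proof of Theorem 1

The main step is that a single row separates all signals sharing the same data.

**Lemma 2.** *Let $\sigma\ge2$ and let $A$ be generic. For every $x\in\Sigma_k$ with $Bx\ne0$, some row of $C$ is one-to-one on*

$$F(x)=\{z\in\Sigma_k:\ Bz=Bx,\ |Cz|=|Cx|\}.$$

*Proof.* Suppose that every row of $C$ takes equal values at two distinct points of $F=F(x)$. The map $B$ is constant and non-zero on $F$. Hence any two distinct elements of $F$ are linearly independent. Moreover, whenever one element is a linear combination of others, the coefficients sum to one.

Choose $z_1\ne z_2$ in $F$ with $c_1z_1=c_1z_2$, and extend them to a basis $z_1,\dots,z_\rho\in F$ of the span of $F$. Each row of $B$ satisfies $p_1=\dots=p_\rho$, a condition of codimension $2(\rho-1)$. Each row of $C$ gives a point of

$$M_\rho=\{p\in\mathbb C^\rho:\ |p_1|=\dots=|p_\rho|\},$$

which has codimension $\rho-1$. The set $M_\rho\setminus\{0\}$ is a connected real-analytic manifold. Any real polynomial equation that is not an identity on it therefore raises the codimension to at least $\rho$.

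If every row of $C$ satisfies such an equation, the total codimension is at least $\Gamma=2m_1(\rho-1)+m_2\rho$, and

$$\Gamma-(2k\rho-2)=(\rho-2)\sigma+2(m-2k)+2\ \ge\ 2(\rho-1). \tag{9}$$

**1) $F=\{z_1,\dots,z_\rho\}$.** Each row of $C$ satisfies $p_j=p_l$ for some $j\ne l$. By (9) and Lemma 1, this does not occur for generic $A$.

**2) $F$ contains another vector $\sum_j\alpha_jz_j$.** Here $\sum_j\alpha_j=1$, and at least two coefficients are non-zero. Every row of $C$ satisfies

$$\Big|\sum_j\alpha_jp_j\Big|^2=|p_1|^2. \tag{10}$$

This is not an identity on $M_\rho$, because on the unit torus the left side has a non-zero Fourier coefficient $\alpha_j\bar\alpha_l$ with $j\ne l$. The vector $\alpha$ adds at most $2(\rho-1)$ parameters. By (9), Lemma 1 applies as soon as we gain one condition or save one parameter. Put $\beta=(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_\rho)$, whose entries sum to one.

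- Suppose $\beta$ has at least two non-zero entries. The row $c_1$ gives a point of $M_\rho\cap\{p_1=p_2\}$, a copy of $M_{\rho-1}$ on which (10) is still not an identity. This row contributes codimension $\rho+1$.
- Suppose $\beta$ has one non-zero entry and $\rho\ge3$. That entry equals one, so $\alpha$ is determined by $\alpha_1$ up to finitely many choices. It adds only $2<2(\rho-1)$ parameters.
- Suppose $\rho=2$. The equation $|\alpha_1+\alpha_2\omega|=1$ has at most two solutions on the unit circle, one of which is $1$. For a single unimodular $\omega$, every row of $C$ thus satisfies $p_2=p_1$ or $p_2=\omega p_1$. These conditions have codimension $2=\rho$, and replacing $\alpha$ by $\omega$ saves one parameter.

Each possibility is excluded by Lemma 1. ∎

To prove the theorem, note that zero data force $x=0$ by (7). If $Bx\ne0$ and $\sigma\ge2$, re-acquire the row given by Lemma 2. The set $F(x)$ is known from the data, so this is a valid choice, and the answer identifies $x$.

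Otherwise, first re-acquire a row with the largest $y_i$. The new system has $\sigma\ge2$ and non-zero linear data, so one more re-acquisition suffices. ∎

### C. Proof of Theorem 2

Call $v_1,\dots,v_\kappa\in\Sigma_k$ *aligned* if $Bv_j=0$ for all $j$ and, for each $i$, the numbers $c_iv_1,\dots,c_iv_\kappa$ lie on one real line through the origin.

**Lemma 3.** *For generic $A$, every linearly independent aligned family of $\kappa\ge1$ vectors satisfies*

$$\kappa(\sigma+1)+N+N_0<m_2. \tag{11}$$

*Here $N$ counts the pairs $(i,j)$ with $c_iv_j=0$, and $N_0$ counts the rows of $C$ that annihilate the whole family.*

*Proof.* The conditions are invariant under separate real scalings of the $v_j$ and under a common phase. This leaves $\kappa(2k-1)-1$ parameters.

A row of $B$ contributes codimension $2\kappa$. A row of $C$ with $\nu<\kappa$ prescribed zeros gives a point in a set of dimension $\kappa-\nu+1$, and so contributes $\kappa-1+\nu$. If $\nu=\kappa$, it contributes $2\kappa$, one more than this formula. By Lemma 1,

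$$2m_1\kappa+m_2(\kappa-1)+N+N_0\le\kappa(2k-1)-1,$$

which is (11). ∎

Let $q=q_0+1$. From (3), we have $q\le m_2$ and $q(q+\sigma)\ge m_2$. Also, $q\ge2$ exactly when $m_1<k$.

**1) The rule.** It has three steps.

*Step 1.* If $m_1<k$, and either $\|r\|_\infty\le\delta$ or $\sigma=1$, re-acquire a row with the largest $y_i$.

*Step 2.* Among the remaining rows, re-acquire one that minimizes

$$D_i=\max\{\|z-z'\|:\ z,z'\text{ currently feasible},\ |c_i(z-z')|\le2\delta\}.$$

*Step 3.* Let $T$ be the set of rows re-acquired so far, so that $|T|\le q$. Pick a currently feasible $\hat x$, and define

$$\Phi_S(v)=\|Bv\|+\sum_{i\in S}|c_iv|+\sum_{i:\,y_i\le\delta}|c_iv|+\sum_{i=1}^{m_2}\big|\operatorname{Im}(\overline{c_i\hat x}\,c_iv)\big|. \tag{12}$$

Choose $S$, with $T\subset S\subset[m_2]$ and $|S|=q$, to maximize the minimum of $\Phi_S$ over unit vectors in $\Sigma_k$. Re-acquire the rows in $S\setminus T$.

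Stability at $x=0$ follows from (8). Suppose it fails at some $x\ne0$. Then there is a sequence of runs on this signal, with $\delta\to0$ and final feasible vectors $z\ne x$, such that

$$\delta/\|z-x\|\to0. \tag{13}$$

Passing to a subsequence, we may assume that the same rows are selected at each step in all runs.

**2) Steps 1 and 2 localize the signal.** For small $\delta$, the test $\|r\|_\infty\le\delta$ is equivalent to $Bx=0$, and $y_i\le\delta$ is equivalent to $c_ix=0$. If $Bx=0$, then $m_1<k$, and Step 1 selects a row that does not annihilate $x$. If $\sigma=1$, then $m_1\le1<k$, and Step 1 is again performed. Thus Lemma 2 applies to $x$ in the system present at the start of Step 2.

Every limit of vectors feasible at that stage belongs to the set $F(x)$ of that system. By compactness, $D_i\to0$ for the row supplied by Lemma 2, and hence also for the selected row. It follows that $\hat x\to x$ and $z\to x$.

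Consequently, each $\Phi_S$ converges uniformly on the unit sphere to a function $\Phi_S^0$. This function is obtained from (12) by replacing $\hat x$ with $x$, and the condition $y_i\le\delta$ with $c_ix=0$. Its zeros in $\Sigma_k$ are those vectors of

$$\mathcal T=\{v\in\Sigma_k:\ Bv=0,\ \ c_iv\in\mathbb R\,c_ix\ \text{ for all }i\}$$

that are annihilated by the rows in $S$. Every finite family in $\mathcal T$ is aligned.

**3) A good set $S$ exists.** We claim that, for some $S\supset T$ of size $q$, the rows in $S$ have no common non-zero null vector in $\mathcal T$.

Assume otherwise. We construct $v_1,v_2,\ldots\in\mathcal T$ whose images under $C$ are linearly independent. Given $v_1,\dots,v_j$ with $0\le j\le q-|T|$, choose $j$ coordinates on which $Cv_1,\dots,Cv_j$ are independent. Enlarge the union of these coordinates and $T$ to a set of size $q$. Let $v_{j+1}\in\mathcal T\setminus\{0\}$ be annihilated by the rows in this set. By (7), $Cv_{j+1}\ne0$, so it is independent of the earlier images.

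We obtain $q-|T|+1$ vectors. Each is annihilated by at least $q$ rows of $C$, including those in $T$. There are three cases.

- If $|T|=1$, then (11) gives $q(\sigma+1)+q^2<m_2$.
- If $|T|=2$ and $Bx=0$, then $x\in\mathcal T$. Since $Cx$ does not vanish on $T$, we can append $x$ and keep the family independent. Now (11) gives $q(\sigma+1)+q(q-1)<m_2$.
- If $|T|=2$ and $\sigma=1$, then $N_0\ge2$, and (11) gives $2(q-1)+q(q-1)+2<m_2$.

In every case $q(q+\sigma)<m_2$, a contradiction. This proves the claim.

By uniform convergence and the maximization in Step 3, the selected set $S$ therefore satisfies, for some $\eta>0$,

$$\Phi^0_S(v)\ge\eta\|v\|\qquad(v\in\Sigma_k). \tag{14}$$

**4) The error is of the order of the noise.** Put $u=z-x$. Since $z\to x$, the support of $z$ eventually contains that of $x$, so $u\in\Sigma_k$. Feasibility gives $Bu=O(\delta)$. It also gives $c_iu=O(\delta)$ whenever $i\in S$ or $c_ix=0$. For every $i$,

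$$2\operatorname{Re}(\overline{c_ix}\,c_iu)=|c_iz|^2-|c_ix|^2-|c_iu|^2=O(\delta+\|u\|^2).$$

Applying (14) to $v=\iota u$ yields $\eta\|u\|=O(\delta+\|u\|^2)$. Since $u\to0$, this contradicts (13). ∎

### D. Proof of Theorem 3

**Lemma 4.** *The property in Theorem 3 holds if there are $\kappa$ aligned vectors that are linearly independent over $\mathbb R$ and supported in a common set of $k$ indices.*

*Proof.* Let $V$ be the real span of these vectors $v_1,\dots,v_\kappa$. Each $c_i$ maps $V$ into a real line. Choose $x\in V$ such that $c_ix\ne0$ for every row that does not vanish identically on $V$.

Run a rule at noise level $\delta$, supplying the exact measurements of $x$. Each selected row imposes at most one real equation $c_iv=0$ on $V$. If fewer than $\kappa$ rows are selected, some unit vector $v\in V$ satisfies all these equations.

For real $t$, the vector $z=x+\iota tv$ is $k$-sparse and has the same linear and re-acquired measurements as $x$. Rows that vanish on $V$ annihilate both vectors. For every other row,

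$$0\le|c_iz|-|c_ix|=\sqrt{|c_ix|^2+t^2|c_iv|^2}-|c_ix|\le\frac{t^2\|c_i\|^2}{2|c_ix|}.$$

Thus $z$ is feasible for $t=\gamma\sqrt\delta$, where $\gamma>0$ depends only on $A$ and $x$.

Now let $\kappa\ge2$, and put $x_\pm=v_1\pm\iota v_2$. Then $Bx_\pm=0$ and $|Cx_+|=|Cx_-|$. These vectors do not differ by a global phase, since $x_+=e^{2\iota\varphi}x_-$ would give $v_1\sin\varphi=v_2\cos\varphi$. Whichever single row is re-acquired, a unimodular multiple of $x_-$ gives the same answer as $x_+$. Hence no rule with one re-acquisition is exact. ∎

**1) An open set of matrices.** It suffices to work with $k$ columns. Let $1\le\kappa\le q_0$, and put $\ell=\kappa+\sigma$ and $d=k-m_1$. Then $\kappa\ell<m_2=2d+\sigma$. This gives $\kappa^2\le2d-1$, and hence $\kappa\le d$.

Choose distinct real numbers $t_1,\dots,t_{m_2}$, and let $\omega_i=\prod_{l\ne i}(t_i-t_l)^{-1}$. By Lagrange interpolation, $\sum_i\omega_it_i^s=0$ for $0\le s\le m_2-2$. Define vectors in $\mathbb R^{m_2}$ by

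$$g_j=(t_i^{\,j-1})_i\quad(j\in[\kappa]),\qquad \lambda_l=(\omega_it_i^{\kappa(l-1)})_i\quad(l\in[\ell]).$$

The products $\lambda_l\circ g_j$ are the vectors $(\omega_it_i^s)_i$ with $0\le s\le\kappa\ell-1\le m_2-2$. They are linearly independent, and the entries of each sum to zero. The space $R=\{\lambda_1,\dots,\lambda_\ell\}^\perp$ therefore has dimension $2d-\kappa$ and contains the independent vectors $g_j$. Complete these to a basis of $R$ with $h_1,\dots,h_{2(d-\kappa)}$, and set

$$B_0=[\,0\ \ I_{m_1}],\qquad C_0=[\,g_1,\dots,g_\kappa,\ h_1+\iota h_2,\ \dots,\ h_{2(d-\kappa)-1}+\iota h_{2(d-\kappa)},\ 0\,],$$

where the last block of $C_0$ has $m_1$ columns. The map $v\mapsto(B_0v,\operatorname{Im}C_0v)$ sends $\mathbb C^k$ onto $\mathbb C^{m_1}\times R$.

Consider the equations

$$Bv_j=0,\qquad\operatorname{Im}(e^{-\iota\theta_i}c_iv_j)=0\qquad(i\in[m_2],\ j\in[\kappa]), \tag{15}$$

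in the unknowns $\theta\in\mathbb R^{m_2}$ and $v_j\in\mathbb C^k$. At $(B_0,C_0)$, they are solved by $\theta=0$ and the first $\kappa$ coordinate vectors. The derivative with respect to the unknowns is

$$(\dot\theta,\dot v_1,\dots,\dot v_\kappa)\mapsto\big(B_0\dot v_j,\ \operatorname{Im}(C_0\dot v_j)-\dot\theta\circ g_j\big)_{j\in[\kappa]}.$$

Varying the $\dot v_j$ gives all of $(\mathbb C^{m_1}\times R)^\kappa$. Modulo this subspace, the derivative is $\dot\theta\mapsto(-\langle\dot\theta,\lambda_l\circ g_j\rangle)_{l,j}$, which is onto because the products are independent.

By the implicit function theorem, (15) has a nearby solution for every $(B,C)$ in a neighborhood of $(B_0,C_0)$. Its vectors are aligned and independent, so Lemma 4 applies.

A Gaussian $m\times k$ matrix lies in this neighborhood with some probability $\varepsilon>0$. Among $\lfloor n/k\rfloor$ disjoint blocks of columns, at least one does so with probability $1-(1-\varepsilon)^{\lfloor n/k\rfloor}$. This proves (a).

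**2) Arbitrary matrices.** Define $f_\kappa=0$ and $f_j=2f_{j+1}+\sigma+j+1$ for $0\le j<\kappa$. Then

$$f_0=\sum_{j=0}^{\kappa-1}2^j(\sigma+j+1)\le2^\kappa(\kappa+\sigma)\le m_2.$$

Choose sets $[m_2]\supset Z_0\supset\dots\supset Z_\kappa$ with $|Z_j|=f_j$, and work on the first $k$ columns.

Suppose $v_1,\dots,v_j$ are aligned, independent over $\mathbb R$, and annihilated by the rows in $Z_j$, where $0\le j<\kappa$. For $i\notin Z_j$, fix a real line $L_i$ through the origin containing $c_iv_1,\dots,c_iv_j$. Impose

$$Bv=0,\qquad c_iv\in L_i\ \ (i\notin Z_j),\qquad c_iv=0\ \ (i\in Z_{j+1}).$$

These are $2m_1+m_2-f_j+2f_{j+1}=2k-j-1$ real linear equations on $\mathbb C^k$. They have a solution $v_{j+1}$ outside the real span of $v_1,\dots,v_j$. The enlarged family is aligned, since the rows in $Z_j$ annihilate its first $j$ members. It is also annihilated by the rows in $Z_{j+1}$. Induction and Lemma 4 prove (b). ∎

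The case $\kappa=2$ also shows that the gain from adaptivity persists if global phases are disregarded. After $q$ rows are moved to $B$ in advance, the inequivalent signals $x_\pm$ still exist for every matrix, as long as $5q\le m_2-4\sigma-8$.

### E. Proof of Theorem 4

First re-acquire a row $c_{i_1}$ with the largest $y_i$. Let $F_t$ be the feasible set after $t$ re-acquisitions, and let $\Delta_t$ be its diameter. Choose $c_{i_{t+1}}$ among the remaining rows to maximize the diameter of the set $c_iF_t\subset\mathbb C$. Stop after $q$ rows, or when none remain. As in greedy interpolation [11], this choice will produce a nearly triangular system.

If all rows are re-acquired, the error is at most $2\delta/\mu$ by (7). We may thus assume $q<m_2$, and let $i_{q+1}$ denote the row that would be selected next.

Suppose the rule is not uniformly stable. Then there is a sequence of runs, with varying $x$ and $\delta$, in which $\Delta_q>0$ and $\delta/\Delta_q\to0$. We may assume that $i_1,\dots,i_{q+1}$ are the same in all runs. Since $\Delta_t\ge\Delta_q$, we have $\delta/\Delta_t\to0$ for $t\in[q]$. By (8), also $\delta/\|x\|\to0$.

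**1) A well-conditioned family.** By (7), some row of $A$ maps $F_t$ to a set of diameter at least $\mu\Delta_t$. Rows of $B$ and rows already re-acquired give diameter at most $2\delta$. Far enough along the sequence, $c_{i_{t+1}}F_t$ therefore has diameter at least $\mu\Delta_t$, and there is $z_t\in F_t$ with

$$|c_{i_{t+1}}(z_t-x)|\ge\mu\Delta_t/2\qquad(t\in[q]).$$

Put $u_0=x/\|x\|$ and $u_t=(z_t-x)/\Delta_t$. These vectors have norm at most one. Among $c_{i_1}$ and the rows of $B$, some row $a_0$ satisfies $|a_0x|\ge\mu\|x\|-2\delta$.

Apply the rows $a_0,c_{i_2},\dots,c_{i_{q+1}}$ to $U=[u_0,\dots,u_q]$. The resulting square matrix has bounded entries, and its diagonal entries have modulus at least $\mu/2-o(1)$. Its entries above the diagonal tend to zero, because on $z_t-x$ the rows of $B$ and $c_{i_1},\dots,c_{i_t}$ have modulus at most $2\delta$. Its determinant is thus bounded away from zero, and so is the smallest singular value of $U$.

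**2) Removing the noise by perturbing the matrix.** For a row $a$ of $A$ and $t\in[q]$, define $p_t(a)$ as follows. If $a$ belongs to $B$ or is one of $c_{i_1},\dots,c_{i_t}$, let $p_t(a)=ax$. Otherwise, let $p_t(a)$ be a point of modulus $|ax|$ nearest to $az_t$. In both cases $|p_t(a)-az_t|\le2\delta$.

Let $a'-a$ be the least-norm solution of

$$(a'-a)u_0=0,\qquad(a'-a)u_t=\frac{p_t(a)-az_t}{\Delta_t}\quad(t\in[q]).$$

The right-hand sides tend to zero, so the resulting matrices $A'$ converge to $A$. By construction, $a'x=ax$ and $a'z_t=p_t(a)$.

The vectors $x,z_1,\dots,z_q$ are $k$-sparse and linearly independent. Under $A'$, the vector $z_t$ agrees exactly with $x$ on $m_1+t$ rows, and agrees in magnitude on the other $m_2-t$ rows. By (6), these conditions have total codimension

$$\sum_{t=1}^q\big(2(m_1+t)+m_2-t\big)=2kq+q\sigma+\frac{q(q+1)}2>2k(q+1)-2.$$

Hence every $A'$ lies in the exceptional set that Lemma 1 assigns to these conditions. That set is closed, so it contains $A$, contrary to genericity.

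Finally, $q=\lceil\sqrt2\,(q_0+1)\rceil$ is at least $q_0+2$, and therefore

$$q\sigma+\frac{q(q+1)}2\ \ge\ \sigma+(q_0+1)(q_0+1+\sigma)\ \ge\ \sigma+m_2=2m-2k\ \ge\ 2k.$$

This value of $q$ satisfies (6). ∎
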